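# A Short Convergence Proof for a Semismooth Newton Algorithm with Pointwise Euclidean Norm Control Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear-quadratic optimal control of an $H^2$-regular elliptic system in two or three dimensions, with the control restricted pointwise to a Euclidean ball. Kunisch and Lu proved that a semismooth Newton algorithm, which iterates on the adjoint state and a scalar multiplier, converges locally superlinearly in $L^\infty\times L^4$. We give a short proof of their theorem under the same hypotheses. It uses pointwise inequalities and the Lax–Milgram lemma, and it provides an explicit modulus of convergence.

*Key words and phrases.* optimal control, Euclidean norm constraint, semismooth Newton method, superlinear convergence.

## 1. Introduction

Superlinear convergence of semismooth Newton methods in function spaces is usually derived from Newton differentiability and uniform invertibility of the derivatives, see [2, 7, 9]. For strongly convex control problems, invertibility is immediate if one linearizes the projection formula for the control, because the derivative of the projection is positive semidefinite, see [5, 10]. For Euclidean norm constraints, Kunisch and Lu [6] proposed a different iteration, in which a scalar multiplier is an independent unknown. Positive semidefiniteness can then fail (Remark 3.1). The purpose of this note is to simplify the proof of their convergence result, [6, Theorem 3.4].

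Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded smooth domain. Let $\tilde\Omega\subset\Omega$ be a subdomain, and let $E$ denote extension by zero from $\tilde\Omega$ to $\Omega$. The data are $\alpha>0$, $b\in\mathbb R^m$, $y_d,d\in (L^2(\Omega))^m$, and a linear elliptic operator $\Lambda$ satisfying the assumptions in section 2.

**Problem 1.1.** Minimize
$$J(y,u)=\frac12\|y-y_d\|^2+\frac\alpha2\|Eu\|^2$$
subject to $\Lambda y=Eu+d$, $\;y|_{\partial\Omega}=0$, and $|u-b|\le1$ a.e. in $\tilde\Omega$.

The proof in [6], which is the only earlier one we know for this algorithm, compares the matrix of the Newton step with a nonnegative matrix built from the optimal solution. The difference is split into five terms, which are estimated separately. Solvability is obtained from the Fredholm alternative, and the remainder is handled by the Newton differentiability of the maximum function [2] and a chain rule.

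Here no comparison matrix is formed. The one-line inequality (3.5), which says that the current control is almost feasible, gives both a lower bound for the Newton matrix and the quadratic part of the remainder. The Lax–Milgram lemma then yields solvability and the error bound together. The nonsmooth part of the remainder is estimated directly, so no theory of Newton differentiability is needed.

Several ingredients come from earlier work. The error equation and the treatment of the final truncation step are those of [6], as is the idea of obtaining positivity from the control constraint. The link between feasibility and positivity of a Newton matrix also appears in primal-dual methods for total variation [1, 3]. Posing the Newton equation in the state space follows [5, 10]. Measuring the remainder by the size of the almost active set goes back to [9], see also [4, 7].

Sections 2 and 3 deal with the case $\tilde\Omega=\Omega$, $b=0$, which is the setting of [6, Theorem 3.4]. The first recalls the optimality system, and the second contains the convergence proof. Section 4 returns to Problem 1.1.

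We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$, and $|\cdot|$ for the Euclidean norm. Scalar and vector valued spaces share the same symbols, and pointwise statements hold almost everywhere. The letter $C$ denotes constants that are independent of the iterates and of $\epsilon$.

## 2. Optimality System for a Special Case

Let $V=(H^2(\Omega)\cap H^1_0(\Omega))^m$. As in [6], the operator $\Lambda$ and its formal adjoint $\Lambda^T$ are assumed to map $V$ bijectively onto $L^2$, with $H^2$ a priori estimates. Thus $T=\Lambda^{-1}$ is bounded on $L^2$, and its adjoint is $T^*=(\Lambda^T)^{-1}$. Since $H^2\hookrightarrow L^\infty$ for $n\le3$,
$$\|Tz\|+\|T^*z\|_{L^\infty}\le C\|z\|\qquad\text{for all } z\in L^2. \tag{2.1}$$

The next result is [6, Theorems 2.2 and 2.3]. For completeness we derive it by the classical projection argument (cf. [8]).

**Theorem 2.1.** *For $\tilde\Omega=\Omega$ and $b=0$, Problem 1.1 has a unique solution. It is characterized by the following system, with $y^*,p^*\in V$:*
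$$\Lambda y^*=u^*+d,\qquad \Lambda^Tp^*=y_d-y^*,\qquad p^*=\beta^*u^*,\qquad \beta^*=\max(\alpha,|p^*|). \tag{2.2}$$

*Proof.* The functional $u\mapsto J(T(u+d),u)$ is continuous and strongly convex on $L^2$. Its gradient is $\alpha u-p$, where $p=T^*(y_d-T(u+d))$. It therefore has a unique minimizer on the closed convex set $U_{ad}=\{u:|u|\le1\}$, characterized by
$$(p^*/\alpha-u^*,\,w-u^*)\le0\qquad\text{for all }w\in U_{ad}.$$
This says that $u^*$ is the $L^2$ projection of $p^*/\alpha$ onto $U_{ad}$. The projection acts pointwise, so $u^*=p^*/\max(\alpha,|p^*|)$. □

## 3. Semismooth Newton Algorithm

Given $p^k\in L^\infty$ and $\beta^k\ge\alpha$, put
$$\mathcal A^k=\{|p^k|>\alpha\},\qquad \mathcal I^k=\Omega\setminus\mathcal A^k,\qquad \nu^k=\begin{cases}p^k/|p^k|&\text{on }\mathcal A^k,\\ 0&\text{on }\mathcal I^k.\end{cases}$$
The Newton step of [6] for (2.2) asks for $(y^{k+1},p^{k+1},\tilde\beta)\in V\times V\times L^\infty$ such that
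$$\begin{cases}
\Lambda y^{k+1}=\dfrac{p^{k+1}}{\beta^k}+\dfrac{p^k}{(\beta^k)^2}(\beta^k-\tilde\beta)+d,\\[2mm]
\Lambda^Tp^{k+1}=y_d-y^{k+1},\\[1mm]
\tilde\beta=\alpha\chi_{\mathcal I^k}+\nu^k\cdot p^{k+1}.
\end{cases}\tag{3.1}$$

**Algorithm 1** ([6]).

1. Choose $p^0$ and $\beta^0\ge\alpha$, and set $k=0$.
2. Solve (3.1).
3. Put $\beta^{k+1}=\max(\alpha,\tilde\beta)$, increase $k$ by one, and return to step 2.

The speed of convergence is expressed through
$$S_\epsilon=\big\{x\in\Omega:\ 0<\big|\,|p^*(x)|-\alpha\,\big|\le\epsilon\big\},\qquad \omega(\epsilon)=\epsilon+(\operatorname{meas}S_\epsilon)^{1/4}.$$
The sets $S_\epsilon$ decrease to the empty set as $\epsilon\downarrow0$. Hence $\omega$ is nondecreasing and $\omega(\epsilon)\to0$, even if $\{|p^*|=\alpha\}$ has positive measure.

**Lemma 3.1.** *If $\|p^k-p^*\|_{L^\infty}\le\epsilon$, then $R=\beta^*-\alpha\chi_{\mathcal I^k}-\nu^k\cdot p^*$ satisfies*
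$$0\le R\le\epsilon\chi_{S_\epsilon}+\frac{\epsilon^2}{2\alpha},\qquad\text{and hence}\qquad\|R\|_{L^4}\le C\epsilon\,\omega(\epsilon).\tag{3.2}$$

*Proof.* With $\rho=|p^*|$ and $t_+=\max(t,0)$,
$$R=(\rho-\alpha)_+\ \text{ on }\mathcal I^k,\qquad R=(\alpha-\rho)_++(\rho-\nu^k\cdot p^*)\ \text{ on }\mathcal A^k.$$
In both cases the positive part vanishes unless $\rho\ne\alpha$ and $\alpha$ lies between $\rho$ and $|p^k|$. It then equals $|\rho-\alpha|\le\epsilon$, so it is bounded by $\epsilon\chi_{S_\epsilon}$. On $\mathcal A^k$ we have $|p^k|>\alpha$ and
$$0\le 2|p^k|\,(\rho-\nu^k\cdot p^*)=|p^k-p^*|^2-(|p^k|-\rho)^2\le\epsilon^2.\qquad\square$$

**Theorem 3.2** (Superlinear convergence). *In the setting of section 2 there are $\epsilon_0,C>0$ with the following property. If $\beta^k\ge\alpha$ and*
$$\delta_k:=\|p^k-p^*\|_{L^\infty}+\|\beta^k-\beta^*\|_{L^4}\le\epsilon\le\epsilon_0,$$
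*then (3.1) has a unique solution, and*
$$\|y^{k+1}-y^*\|+\delta_{k+1}\le C\epsilon\,\omega(\epsilon)=o(\epsilon).\tag{3.3}$$
*Consequently, if $\beta^0\ge\alpha$ and $\delta_0$ is sufficiently small, Algorithm 1 is well defined and $\delta_k\to0$ superlinearly.*

*Proof.* Take $\epsilon_0\le1$. Write $p,\beta,\nu$ for $p^k,\beta^k,\nu^k$, and set
$$v=p/\beta,\qquad e=|p-p^*|+|\beta-\beta^*|.$$
Then
$$|\nu|\le1,\qquad\|v\|_{L^\infty}\le C,\qquad\|e\|_{L^4}\le C\epsilon.\tag{3.4}$$
Since $p^*=\beta^*u^*$ and $|u^*|\le1$, the current control $v$ satisfies
$$|v-u^*|=\frac{|(p-p^*)-(\beta-\beta^*)u^*|}{\beta}\le\frac e\alpha,\qquad\text{and so}\qquad |v|\le1+\frac e\alpha.\tag{3.5}$$

*The error equation.* Let $z=y^{k+1}-y^*$ and $q=p^{k+1}-p^*$. Subtracting (2.2) turns (3.1) into
$$\beta\Lambda z=q+(\beta-\beta^*)(v-u^*)-(\tilde\beta-\beta^*)v,\qquad q=-T^*z,\qquad\tilde\beta-\beta^*=\nu\cdot q-R.\tag{3.6}$$
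Eliminating $\tilde\beta$ gives $\Lambda z=Mq+r$, where
$$M=\frac{I-v\nu^T}{\beta}\in L^\infty,\qquad r=\frac{(\beta-\beta^*)(v-u^*)+Rv}{\beta}.$$
By (3.5), $|r|\le e^2/\alpha^2+R|v|/\alpha$. Thus (3.2) and (3.4) give
$$\|r\|\le C\big(\|e\|_{L^4}^2+\|R\|_{L^4}\big)\le C\epsilon\,\omega(\epsilon).$$
Eliminating $q$ as well, we see that (3.1) is equivalent to the single equation
$$(I+TMT^*)z=Tr\qquad\text{in }L^2.\tag{3.7}$$
Indeed, a solution $z$ of (3.7) determines $q\in V$ and $\tilde\beta\in L^\infty$ through (3.6), and $z=T(Mq+r)$ belongs to $V$.

*Coercivity.* For $\xi\in\mathbb R^m$, (3.5) gives
$$\xi\cdot M\xi\ge\frac{1-|v|}{\beta}\,|\xi|^2\ge-\frac{e}{\alpha^2}\,|\xi|^2.$$
Hence, by (2.1) and (3.4), every $\phi\in L^2$ satisfies
$$\big((I+TMT^*)\phi,\phi\big)\ge\|\phi\|^2-\alpha^{-2}\|e\|_{L^1}\|T^*\phi\|_{L^\infty}^2\ge(1-C\epsilon)\|\phi\|^2\ge\tfrac12\|\phi\|^2,$$
provided $\epsilon_0$ is small enough. By the Lax–Milgram lemma, (3.7) has a unique solution, and $\|z\|\le2\|Tr\|$. Using (2.1) again,
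$$\|z\|+\|q\|_{L^\infty}\le C\|r\|\le C\epsilon\,\omega(\epsilon).$$

*Conclusion.* Since $\beta^*\ge\alpha$, we have
$$|\beta^{k+1}-\beta^*|\le|\tilde\beta-\beta^*|\le|q|+R.$$
Together with (3.2), this proves (3.3).

Finally, suppose that $\delta_0\le\epsilon_0$ and $C\omega(\delta_0)\le\frac12$, with $C$ from (3.3). Step 3 of the algorithm preserves $\beta^k\ge\alpha$. Induction with $\epsilon=\delta_k$ therefore gives
$$\delta_{k+1}\le C\omega(\delta_k)\,\delta_k\le\tfrac12\delta_k\qquad\text{for all }k.$$
So $\delta_k\to0$, and the factor $C\omega(\delta_k)$ tends to zero. □

*Remark 3.1.* If $\beta^k=\max(\alpha,|p^k|)$, then $|v|\le1$ and $M$ is positive semidefinite. In that case (3.1) is the Newton step for the projection formula, of the type studied in [5, 10]. Algorithm 1 does not preserve this relation, and $\nu\cdot M\nu=(\beta^k-|p^k|)/(\beta^k)^2$ is negative wherever $\beta^k<|p^k|$. Inequality (3.5) controls this defect.

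*Remark 3.2.* If in addition $\operatorname{meas}S_\epsilon\le C\epsilon^\theta$ for some $\theta>0$, then (3.3) gives convergence of order at least $1+\min(1,\theta/4)$.

## 4. Generalization

We return to Problem 1.1 with arbitrary $\tilde\Omega$ and $b$, keeping the assumptions on $\Lambda$. These two extensions are indicated in [6, sections 4.1 and 4.2]. Let $E^*$ denote restriction to $\tilde\Omega$, and put
$$w=u-b,\qquad \pi=E^*p-\alpha b.$$
The constraint becomes $|w|\le1$, and the gradient of the reduced cost is $\alpha w-\pi$. The proof of Theorem 2.1 therefore gives a unique solution, with
$$\pi^*=\beta^*w^*,\qquad\beta^*=\max(\alpha,|\pi^*|)\qquad\text{in }\tilde\Omega.$$
Define $\mathcal A^k,\mathcal I^k,\nu^k,S_\epsilon$ and $\omega$ on $\tilde\Omega$, with $\pi$ in place of $p$. The Newton step is
$$\begin{cases}
\Lambda y^{k+1}=E\Big(b+\dfrac{\pi^{k+1}}{\beta^k}+\dfrac{\pi^k}{(\beta^k)^2}(\beta^k-\tilde\beta)\Big)+d,\\[2mm]
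\Lambda^Tp^{k+1}=y_d-y^{k+1},\\[1mm]
\tilde\beta=\alpha\chi_{\mathcal I^k}+\nu^k\cdot\pi^{k+1}.
\end{cases}\tag{4.1}$$

**Corollary 4.1.** *Theorem 3.2 holds for Problem 1.1, with (4.1) in place of (3.1) and with the error of $\beta^k$ measured in $L^4(\tilde\Omega)$.*

*Proof.* We have $\|\pi^k-\pi^*\|_{L^\infty(\tilde\Omega)}\le\|p^k-p^*\|_{L^\infty(\Omega)}$. Define $R,v,e,M,r$ on $\tilde\Omega$ as in section 3, with $(\pi,w)$ in place of $(p,u)$. For $z=y^{k+1}-y^*$ and $q=\pi^{k+1}-\pi^*$, the error equations read
$$z=TE(Mq+r),\qquad q=-(TE)^*z,\qquad\tilde\beta-\beta^*=\nu\cdot q-R.$$
The operator $TE$ and its adjoint satisfy the bounds in (2.1). Hence the proof of Theorem 3.2 applies with $TE$ in place of $T$, and it bounds $\|z\|$ and $\|\beta^{k+1}-\beta^*\|_{L^4(\tilde\Omega)}$ by $C\epsilon\,\omega(\epsilon)$. Finally, $\|p^{k+1}-p^*\|_{L^\infty}=\|T^*z\|_{L^\infty}\le C\|z\|$. □

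Ellipsoidal constraints, discussed in [6, section 4.3], lie outside [6, Theorem 3.4] and are not treated here.
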